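# Preliminary control variates to beat the Monte Carlo rate for Lipschitz diffusions in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute $\mathbb E[h(Y_T)\mid Y_0=x]$ for a possibly degenerate diffusion in fixed dimension, assuming only that $h$ and the coefficients are globally Lipschitz. We construct an unbiased estimator with expected cost $O(N)$ in the real-number model and root mean square error $O(N^{-1/2-\gamma})$, where $\gamma>0$ depends only on the dimensions of the state and the noise. Hence the exponent 2 in the cost of multilevel Monte Carlo is not optimal under these assumptions. The result extends, with a smaller $\gamma$, to optimal stopping with a fixed number of dates. Our $\gamma$ is very small, and we do not determine the best one.

**Keywords.** Control variates, multilevel Monte Carlo, degenerate diffusions, coupling, complexity.

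**2020 Mathematics Subject Classification.** 65C05, 65C30, 65Y20.

## 1 Introduction

Regression functions $m(x)=\mathbb E[h(Y_T)\mid Y_0=x]$ of a diffusion $Y$ are the building blocks of Monte Carlo methods for optimal stopping and control. Ben Zineb and Gobet [5] proposed to estimate a regression function by first subtracting Preliminary Control Variates (PCV), built from other regression functions that are explicit. Their most general example, g) in [5, Section 2.3], is a diffusion with globally Lipschitz coefficients. Their bounds improve the variance in front of the Monte Carlo rate. We ask whether the rate itself can be improved in this generality, when every operation is counted.

The reference method for Lipschitz data is the multilevel Euler scheme [12], which reaches accuracy $\varepsilon$ at cost $\varepsilon^{-2}(\log\varepsilon)^2$. For Lipschitz functionals of the whole path, this is optimal up to logarithms in the model of [8]. For functions of $Y_T$, the improvements known to us need more structure. The antithetic method [13] removes the logarithm for twice differentiable coefficients. The control variates of [3, 4] go below $\varepsilon^{-2}$, but rely on higher convergence orders of the scheme, hence on smoothness. The complexity results of [19] concern a constant diffusion matrix, and the deterministic orders of [17] decay like $1/d$. Unbiased estimators of finite variance and finite expected cost require a strong order above $1/2$ [20] or ellipticity [2].

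The obstacle is the order $1/2$ of the Euler scheme, which cannot be improved pathwise from Brownian increments [7]. Better orders are known in Wasserstein distance [1, 9, 11], but only for differentiable coefficients.

We remove this obstacle for Lipschitz coefficients, without ellipticity. We construct a scheme whose order, measured against cost, exceeds $1/2$, together with a coupling of consecutive levels that can be simulated (Theorem 2.2). A PCV then disposes of the coarse levels. In every fixed dimension, the result is an unbiased estimator of $m(x)$ whose cost is a power of $1/\varepsilon$ smaller than 2 (Theorem 2.3). The same holds for optimal stopping with Lipschitz payoffs and a fixed number of dates (Theorem 2.4). For that problem, nested multilevel methods cost at least $\varepsilon^{-2}$ even with exact simulation [21].

Several ingredients are borrowed. Replacing unresolved fluctuations by Gaussian noise, and justifying this by a coupling over many steps, appears in [9, 10, 11, 22]. We also use stratified sampling [14], a randomized drift [15], a finite Markov chain approximation [16] and random levels [20]. The new points are a Gaussian correction that uses no derivative of the coefficients, and an exact, cheap coupling for it.

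Section 2 describes the method and states the results, which are proved in Section 3. Section 4 gives two examples that delimit them. Quadrature estimates are collected in the Appendix.

## 2 Statement of the problem and main results

### 2.1 Setting

Let $W$ be a Brownian motion in $\mathbb R^q$. Let $b:\mathbb R^d\to\mathbb R^d$, $\sigma:\mathbb R^d\to\mathbb R^{d\times q}$ and $h:\mathbb R^d\to\mathbb R$ be Lipschitz. After rescaling time, we want to compute

$$m(x)=\mathbb E[h(Y_1)],\qquad Y_t=x+\int_0^t b(Y_s)\,ds+\int_0^t\sigma(Y_s)\,dW_s. \tag{1}$$

Since $\sigma$ may be degenerate, time and running integrals of Lipschitz functions can be added to the state.

- Matrices carry the Frobenius norm, and $\|\cdot\|_p$ is the $L_p(\mathbb P)$-norm. The Lipschitz constant of $f$ is $[f]$.
- $B$ is a Brownian motion in $\mathbb R^q$, and $\mathcal N$ is the standard normal distribution function.
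- $\mathcal W_2(X,Y)$ is the quadratic Wasserstein distance between the laws of $X$ and $Y$.
- The *cost* counts evaluations of $b,\sigma,h$, arithmetic operations, comparisons, integer parts, memory accesses, uniform draws, and evaluations of elementary functions, $\mathcal N$ and $\mathcal N^{-1}$. Each counts for one. No precomputation is free.

### 2.2 Standard multilevel method

The following result is [12, Theorem 3.1] applied to the Euler scheme.

**Theorem 2.1.** *For Lipschitz $b,\sigma,h$ and fixed $x$, the multilevel Euler estimator has root mean square error $\varepsilon$ at cost $O(\varepsilon^{-2}(\log\varepsilon)^2)$.*

The correction between the steps $\tau$ and $\tau/2$ has variance $O(\tau)$ and cost $O(1/\tau)$. The product of these bounds does not decay with $\tau$. Removing the coarse levels by a control variate therefore does not change the exponent.

### 2.3 PCV multilevel method

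#### Heuristics

Over one step, the Euler scheme omits a centered term of size $\tau$. We split it in two.

Its regression on the Brownian increment is an integral of a Lipschitz function in finitely many variables. With $n$ points, stratified sampling computes it faster than $n^{-1/2}$.

What remains is conditionally centered, so over many steps only its covariance should matter. We replace it by a cheap variable with the same covariance. To couple this substitute with the true remainder, we expand the remainder in fair signs with computable coefficients. Signs with nearly equal coefficients act only through their sum, and a sum of signs is easily coupled with a Gaussian variable.

#### Known regression functions

For a Lipschitz $f:\mathbb R^q\to\mathbb R^{d\times q}$, a point $w\in\mathbb R^q$ and $\delta>0$, set

$$f^{w,\delta}(v)=\delta^{-1/2}\big(f(w+\sqrt\delta\,v)-f(w)\big).$$

This function vanishes at $0$ and has the same Lipschitz constant as $f$. Moreover $(f^{w,\delta})^{w',\delta'}=f^{w+\sqrt\delta w',\,\delta\delta'}$. The letter $g$ always denotes a Lipschitz function with $g(0)=0$.

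**a) An Itô integral given the increment.** Given $B_1=y$, the process $B$ has drift $(y-B_t)/(1-t)$, and $B_t$ has the law of $ty+\sqrt{t(1-t)}\,G$. The substitution $t=\sin^2\phi$ gives

$$\begin{aligned}\mu(g,y)&:=\mathbb E\Big[\int_0^1g(B_t)\,dB_t\,\Big|\,B_1=y\Big]\\&=\pi\,\mathbb E\big[\sin\phi\;g(y\sin^2\phi+G\sin\phi\cos\phi)\,(y\cos\phi-G\sin\phi)\big].\end{aligned}\tag{2}$$

Here $\phi=\frac\pi2\mathcal N(G_0)$ and $(G_0,G)$ is standard Gaussian in $\mathbb R^{1+q}$. By scaling,

$$R_\delta(f,w,y):=\mathbb E\Big[\int_0^\delta f(w+B_t)\,dB_t\,\Big|\,B_\delta=\sqrt\delta y\Big]=\sqrt\delta f(w)y+\delta\,\mu(f^{w,\delta},y).\tag{3}$$

**b) Halving a step.** Let $y,z$ be independent standard Gaussian vectors in $\mathbb R^q$. Then $y^-=(y+z)/\sqrt2$ and $y^+=(y-z)/\sqrt2$ are independent and standard. They represent the normalized increments on the two halves of a step. From (3),

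$$R_{\delta/2}(f,w,y^-)+R_{\delta/2}\big(f,w+\sqrt{\delta/2}\,y^-,y^+\big)=R_\delta(f,w,y)+\delta\,\zeta(f^{w,\delta},y,z),\tag{4}$$

where

$$\zeta(g,y,z)=\tfrac1{\sqrt2}\,g\big(\tfrac{y^-}{\sqrt2}\big)y^++\tfrac12\mu(g^{0,1/2},y^-)+\tfrac12\mu(g^{y^-/\sqrt2,1/2},y^+)-\mu(g,y).\tag{5}$$

By the tower property, $\zeta$ is centered given $y$.

**c) Revealing the midpoint digit by digit.** Interleave the binary digits of $\mathcal N(z^1),\dots,\mathcal N(z^q)$. This gives independent fair signs $s_1(z),s_2(z),\dots$ that determine $z$. Let $\mathcal D_j$ be the $\sigma$-field generated by the first $j$ of them; its atoms are boxes. For fixed $y$, the martingale expansion of $\zeta$ is

$$\zeta(g,y,z)=\sum_{j\ge1}\psi_j(g,y,z)\,s_j(z),\qquad \psi_j=\mathbb E[s_j\,\zeta\mid\mathcal D_{j-1}].\tag{6}$$

The coefficient $\psi_j$ depends on $z$ only through its first $j-1$ signs.

#### Notations and algorithm description

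A *driving variable* $\omega=(I,j,G_1,\dots,G_5,U,\xi)$ has the following independent components:

- a dyadic subinterval $I=[t,t+\delta]$ of $[0,1]$, each one having probability $\delta^2/2$;
- an integer $j\ge1$, with probabilities $\rho_j=(1-2^{-1/(4q)})\,2^{-(j-1)/(4q)}$;
- standard Gaussian vectors $G_1,\dots,G_5\in\mathbb R^q$, a uniform $U\in[0,1]$ and a standard Gaussian $\xi\in\mathbb R$.

We associate with it

$$y(\omega)=\sqrt t\,G_1+\sqrt\delta\,G_2+\sqrt{1-t-\delta}\,G_3,\qquad D(\omega)=\sqrt U\,G_5,$$

$$V(g,\omega)=\sqrt{2/\rho_j}\;\psi_j\big(g^{\sqrt tG_1,\delta},G_2,G_4\big).$$

The vector $y(\omega)$ is standard Gaussian and independent of $(I,j)$. One can draw $\omega$, freely or given $y(\omega)$, at bounded expected cost. Our substitute for $\int_0^\tau f(w+B_t)\,dB_t$ is

$$M_\tau(f,w,\omega)=R_\tau(f,w,y(\omega))+\tau\,V(f^{w,\tau},\omega)\,\xi.\tag{7}$$

**Parameters.** Put

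$$l_*=(2q+1)(4d+12),\qquad \kappa=\frac1{3l_*},\qquad \alpha=1+\frac1{4d+12},\qquad Q=4d+80q+40.$$

At level $l\ge l_*$ we use

$$\tau=2^{-l},\qquad k=2^{\lfloor l/l_*\rfloor},\qquad n=k^{2q+1},\qquad J=4q\log_2n,\qquad N_l=l\,2^{\alpha l}.\tag{8}$$

Thus $N_l$ is comparable to $\tau^{-1}n\log n$.

**Quadratures.** By (2), (5) and (6), $\psi_j$ is the Gaussian average of an explicit integrand over the product of an atom of $\mathcal D_{j-1}$ with $\mathbb R^{1+q}$. Cut each of these $2q+1$ coordinate ranges into $k$ intervals of equal Gaussian mass. Draw one point in each of the $n$ boxes, independently, from the conditional Gaussian law. The average of the integrand over these points is $\hat\psi_j$.

Define $\hat\mu$ in the same way from (2), with $k^q$ independent points in each of $k^{q+1}$ boxes. Define $\hat V$ by replacing $\psi_j$ with $\hat\psi_j\mathbf 1_{j\le J}$. Define $\hat M_\tau$ by replacing $\mu,V$ with $\hat\mu,\hat V$. Each quadrature uses fresh randomness and costs $O(n)$.

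**The scheme.** Put $f_x(v)=\sigma(x+\sigma(x)v)$. The chain of level $l$ starts from $X_0=x$ and uses independent driving variables:

$$X_{i+1}=X_i+\tau\,b\big(X_i+\sqrt\tau\,\sigma(X_i)D(\omega_i)\big)+\hat M_\tau(f_{X_i},0,\omega_i),\qquad 0\le i<2^l.\tag{9}$$

Its terminal value is denoted by $X^l$.

**The estimator.** For an integer $a\ge1$, let $\Pi_a$ project onto $[-a,a]^d$ and then round to $a^{-1}\mathbb Z^d$. Fix a budget $N\ge1$ and a radius $r\ge0$. Let $l_0=\max(l_*,\lfloor Q^{-1}\log_2N\rfloor)$.

STEP 1. *Preliminary control variate.* Here $\tau=2^{-l_0}$. We partition the driving variables into *cells*. One exceptional cell is $\{|I|<\tau^4\text{ or }j>16ql_0\}$. Each other cell fixes $I$ and $j$, and places each of the $5q+2$ real coordinates in one of $\tau^{-16}$ intervals of equal probability.

Let $\bar\Pi(v)=(1+r)\,\Pi_{\tau^{-2}}(v/(1+r))$. For every date $i$, every $\bar x$ in the range of $\bar\Pi$ and every cell $\mathcal C$, make one independent step (9) from $\bar x$, with a driving variable conditioned to lie in $\mathcal C$. Apply $\bar\Pi$ and store the result in a table as $T_i(\bar x,\mathcal C)$.

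Writing $\mathcal C(\omega)$ for the cell of $\omega$, define a finite chain by

$$\bar X_0=\bar\Pi(x),\qquad \bar X_{i+1}=T_i(\bar X_i,\mathcal C(\omega_i)),$$

and call its terminal value $\bar X$. Given the table, its regression function is computed exactly:

$$\bar m_{2^{l_0}}=h,\qquad \bar m_i(\bar x)=\sum_{\mathcal C}\mathbb P(\omega\in\mathcal C)\,\bar m_{i+1}(T_i(\bar x,\mathcal C)).$$

So $h(\bar X)-\bar m_0(\bar\Pi x)$ is centered for every $x$, and is a PCV in the sense of [5].

STEP 2. *Simulation of the residual.* Let $H_{l_0}=h(X^{l_0})-h(\bar X)$, where both chains use the same $\omega_i$. For $l>l_0$, let $H_l=h(X^l)-h(X^{l-1})$, with the coupling of Section 3.1. Draw a level $\ell\ge l_0$ with probabilities $p_l$ proportional to $2^{-(\alpha+\kappa/2)l}$, and set

$$H=\bar m_0(\bar\Pi x)+H_\ell/p_\ell.$$

The estimator $\tilde m_N(x)$ is the mean of $\lceil N/N_{l_0}\rceil$ copies of $H$, independent given the table.

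#### Hypothesis

**(H)** For some $L\ge1$, the functions $b,\sigma,h$ are $L$-Lipschitz, and their norms at the origin are at most $L$.

Unless stated otherwise, $C$ denotes a constant that depends only on $d,q,L$.

#### Main theorems

**Theorem 2.2.** *Assume (H). For all $l\ge l_*$ and $x\in\mathbb R^d$, the variables $X^l$ and $X^{l+1}$ can be simulated jointly, each with its exact law, at expected cost at most $CN_l$, in such a way that*

$$\mathbb E|X^{l+1}-X^l|^2\le C(1+|x|)^2\,\frac{2^{-\kappa l}}{N_l}.$$

*Moreover, $\mathcal W_2(X^l,Y_1)\le C(1+|x|)\,N_l^{-1/2-\kappa/4}$.*

The product of variance and cost now decays geometrically with the level. This is what makes it profitable to remove the coarse levels.

**Theorem 2.3.** *Assume (H), and let $\gamma=\kappa/(2Q)$. For all $N\ge1$ and $|x|\le r$, Steps 1 and 2 have expected cost at most $CN$, and*

$$\mathbb E[\tilde m_N(x)]=m(x),\qquad \|\tilde m_N(x)-m(x)\|_2\le C(1+r)\,N^{-1/2-\gamma}.$$

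Accuracy $\varepsilon$ therefore costs $O(\varepsilon^{-2/(1+2\gamma)})$. Step 1 does not depend on $x$, so one table serves the whole ball. For fixed $N$, we obtain an unbiased estimator of finite variance and finite expected cost under (H) alone.

**Theorem 2.4.** *Let $b,\sigma$ and $h_1,\dots,h_p$ satisfy (H). Let $0<t_1<\dots<t_p\le1$, and put*

$$v(x)=\sup_\vartheta\mathbb E[h_\vartheta(Y_{t_\vartheta})],$$

*where $\vartheta$ ranges over stopping rules with values in $\{1,\dots,p\}$. For every $N\ge1$, there is an unbiased estimator of $v(x)$ with expected cost at most $CN$ and root mean square error at most $C(1+|x|)N^{-1/2-\gamma Q^{1-p}}$. Here $C$ also depends on $p$.*

## 3 Proofs

With the parameters (8), put

$$\beta=\frac1{4q+2},\qquad \theta^2=n^{-1-\beta}\log n,\qquad \eta_l=\theta\sqrt\tau,\qquad K=n^{2d+5}.$$

We have $n^{4d+12}\le1/\tau$, $\theta\ge1/n$ and $n^{-\beta}\le C2^{-l/(2l_*)}$. It follows that

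$$\tau\le K\tau\le\eta_l\le1,\qquad \eta_{l+1}\le\eta_l/\sqrt2,\qquad \eta_l^2N_l\le C2^{-\kappa l}.\tag{10}$$

The projection onto $[-a,a]^d$ is 1-Lipschitz, and it moves $u$ by at most $|u|\mathbf 1_{|u|>a}$. Hence

$$|u-\Pi_a(v)|\le|u-v|+(\sqrt d+|u|^2)/a.\tag{11}$$

We use Tusnády's inequality, proved in [6]. *Let $Z$ be standard Gaussian, and let $S$ be its quantile transform into a sum of $\nu$ independent fair signs. Then*

$$|S-\sqrt\nu Z|\le2+Z^2/4.\tag{12}$$

**Lemma 3.1.** *The variable $M_\tau(f,w,\omega)$ is centered and linear in $f$, and*

$$\mathbb E|M_\tau(f,w,\omega)|^2\le\int_0^\tau\mathbb E|f(w+B_t)|^2dt.$$

*Proof.* Only the inequality needs an argument. Put $g=f^{w,\tau}$, and condition $\int_0^\tau f(w+B_t)\,dB_t$ on the values of $B$ on successive dyadic grids. This gives a martingale that starts at $R_\tau$.

By (4), its increments are sums of orthogonal terms $\tau|I|\zeta_I$, one for each dyadic $I=[t,t+\delta]$. Here $\zeta_I$ has the law of $\zeta(g^{\sqrt tG_1,\delta},G_2,G_4)$. By Itô's isometry,

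$$\mathbb E|R_\tau|^2+\tau^2\sum_I|I|^2\,\mathbb E|\zeta_I|^2\le\int_0^\tau\mathbb E|f(w+B_t)|^2dt.$$

By (6) and the laws of $I$ and $j$, the sum over $I$ equals $\mathbb E|V(g,\omega)|^2$. The left side is therefore $\mathbb E|M_\tau|^2$. ∎

Since $[f_x]\le L^2(1+|x|)$, Lemma A.2 gives

$$\|\hat M_\tau(f_x,0,\omega)-\sqrt\tau\,\sigma(x)y(\omega)\|_4\le C(1+|x|)\,\tau,\tag{13}$$

$$\|\hat M_\tau(f_x,0,\omega)-M_\tau(f_x,0,\omega)\|_2\le C(1+|x|)\sqrt\tau\,\eta_l.\tag{14}$$

Both differences are centered. From (13) and the inequalities of Burkholder and Gronwall, a chain started at $x$ satisfies

$$\|X_i\|_4\le C(1+|x|),\qquad \|X_i-x\|_2\le C(1+|x|)\sqrt{i\tau}\qquad(i\tau\le1).\tag{15}$$

### 3.1 Proof of Theorem 2.2

**Step 1: Freezing the chain on a window.** Consider independent driving variables $\omega_i$ on a window of length $\Delta\le1$, a multiple of $\tau$. Put

$$w_i=\sqrt\tau\sum_{i'<i}y(\omega_{i'}),\qquad F_\tau(f)=\sum_{0\le i<\Delta/\tau}M_\tau(f,w_i,\omega_i).$$

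The sum $F_\tau(f)$ is centered.

**Lemma 3.2.** *Let $x,x'\in\mathbb R^d$, and put $\Lambda=1+|x|+|x'|$ and $e=|x-x'|+\Lambda\Delta$. The chain of level $l$ started at $x'$ satisfies*

$$X_{\Delta/\tau}=x'+\int_0^\Delta\mathbb E\,b(x+\sigma(x)B_t)\,dt+F_\tau(f_x)+\mathcal E,$$

*with $|\mathbb E\,\mathcal E|\le C\Delta e$ and $\|\mathcal E\|_2\le C\sqrt\Delta\,(e+\Lambda\eta_l)$.*

*Proof.* Within the window, $X_i-x'-\sigma(x)w_i$ is the sum of three parts. By (13) and (15), they are bounded in $L_2$ as follows:

- the drift terms, by $C\Lambda\Delta$;
- the martingale $\sqrt\tau\sum_{i'<i}(\sigma(X_{i'})-\sigma(x))y(\omega_{i'})$, by $C\sqrt\Delta\,(|x-x'|+\Lambda\sqrt\Delta)$;
- the martingale formed by the differences (13), by $C\Lambda\sqrt{\Delta\tau}$.

Together with (15), this gives

$$\|X_i-x-\sigma(x)w_i\|_2+\sqrt\tau\,\|X_i-x\|_2\le Ce.\tag{16}$$

We also have

$$|f_{X_i}(v)-f_x(w_i+v)|\le L|X_i-x-\sigma(x)w_i|+L^2|X_i-x|\,|v|.$$

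By Lemma 3.1, (14) and (16), the martingale differences

$$\hat M_\tau(f_{X_i},0,\omega_i)-M_\tau(f_x,w_i,\omega_i)$$

have norm at most $C\sqrt\tau\,(e+\Lambda\eta_l)$. Their sum is centered, with norm at most $C\sqrt\Delta\,(e+\Lambda\eta_l)$.

By (16) again, the sum of the drift terms is within $C\Delta e$, in $L_2$, of

$$\tau\sum_i b\big(x+\sigma(x)(w_i+\sqrt\tau D(\omega_i))\big).$$

The vector $w_i+\sqrt\tau D(\omega_i)$ has the law of $B_{(i+U)\tau}$. So the mean of this sum is the integral in the statement. The sum is within $C\Lambda\Delta^{3/2}$ of the constant $\Delta b(x)$, so its standard deviation is at most $C\sqrt\Delta\,e$. ∎

**Step 2: Construction of the coupling.** The integral in Lemma 3.2 does not depend on $\tau$. It remains to couple the frozen sums.

**Proposition 3.3.** *Let $[f]\le1$ and $\Delta=K\tau$. At expected cost at most $CKn\log n$, one can simulate two families $(\omega_i)_{0\le i<K}$ and $(\omega'_i)_{0\le i<2K}$, each made of independent driving variables, such that*

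$$\|F_\tau(f)-F_{\tau/2}(f)\|_2\le C\sqrt\Delta\,\eta_l.$$

*Here $F_\tau$ uses the first family and $F_{\tau/2}$ the second.*

Let $\mathcal G$ be the range of $\Pi_n$. It has at most $Cn^{2d}$ points, and

$$\sum_{c\in\mathcal G}|c|^2\le Cn^{2d+2}.\tag{17}$$

Draw independent standard Gaussian vectors $y_0,\dots,y_{K-1}$, and let $\mathcal Y$ be the $\sigma$-field they generate. Put $w_i=\sqrt\tau\sum_{i'<i}y_{i'}$ and $g_i=f^{w_i,\tau}$. Independently, draw standard Gaussian variables $Z_{j,c}$ for $0\le j\le J$ and $c\in\mathcal G$. Both families will be built from these variables.

To *fill* a set of $\nu\ge1$ Gaussian multipliers from $Z$ means to give them the values $\chi_i-\bar\chi+Z/\sqrt\nu$. Here the $\chi_i$ are fresh standard Gaussian variables and $\bar\chi$ is their mean. The multipliers then have sum $\sqrt\nu Z$. If $Z$ is standard Gaussian, they are independent and standard.

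*(i) The midpoints.* We construct vectors $z_i$ one sign at a time. At stage $j=1,\dots,J$, the first $j-1$ signs of every $z_i$ are known. Put $i$ in the class $(j,c)$, where

$$c=\Pi_n\big(\hat\psi_j(g_i,y_i,z_i)\big).$$

Let $\nu'_{j,c}$ be the size of this class. Let $S_{j,c}$ be the quantile transform of $Z_{j,c}$ into a sum of $\nu'_{j,c}$ signs. Choose the signs $s_j(z_i)$ of the class uniformly among those with sum $S_{j,c}$. After stage $J$, draw each $z_i$ from the Gaussian law conditioned on its atom.

*(ii) The fine variables.* Draw $\omega'_{2i}$ and $\omega'_{2i+1}$, except for their multipliers $\xi'$, conditionally on $y(\omega'_{2i})=y_i^-$ and $y(\omega'_{2i+1})=y_i^+$. Put

$$g'_{2i}=g_i^{0,1/2},\qquad g'_{2i+1}=g_i^{y_i^-/\sqrt2,\,1/2}.$$

Place each index $i<2K$ in the class $(0,c)$, where $c=\Pi_n(\hat V(g'_i,\omega'_i))$. Call the size of this class $\nu'_{0,c}$, and fill its multipliers from $Z_{0,c}$.

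*(iii) The coarse variables.* With fresh randomness, draw $\omega_i$, except for $\xi_i$, conditionally on $y(\omega_i)=y_i$. Classify $i$ according to the components $I,j,G_4$ of $\omega_i$:

- if $I=[0,1]$ and $j\le J$, its class is $(j,\Pi_n(\hat\psi_j(g_i,y_i,G_4)))$;
- if $I\ne[0,1]$, its class is $(0,\Pi_n(\hat V(g_i,\omega_i)))$;
- otherwise it has no class, and $\xi_i$ is drawn freely.

Call the size of the class $\nu_{j,c}$, and fill its multipliers from $Z_{j,c}$.

*Laws.* The array $Z$ is independent of $\mathcal Y$ and of everything used to form the classes in (iii). Given those variables, the $\xi_i$ are therefore independent and standard. So the coarse family has the required law.

At stage $j$ of (i), the row $Z_{j,\cdot}$ is independent of the earlier stages and of the current classes. Given these, the new signs are independent and fair. Thus the $z_i$ are independent standard Gaussian vectors, independent of $\mathcal Y$ and of the uniform draws used in the quadratures. The same argument, applied to $Z_{0,\cdot}$ in (ii), shows that the fine family has the required law.

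*Cost.* There are $O(KJ)$ quadratures and $(J+1)|\mathcal G|\le CK$ classes. The binomial quantile, the arrangement of signs and the filling each take time linear in the size of the class. The total is $O(KJn)$.

**Step 3: Error of the coupling.** By (4) and (7), $F_\tau(f)-F_{\tau/2}(f)=\tau(A-A')$, where

$$A=\sum_{i<K}V(g_i,\omega_i)\,\xi_i,\qquad A'=\sum_{i<K}\zeta(g_i,y_i,z_i)+\frac12\sum_{i<2K}V(g'_i,\omega'_i)\,\xi'_i.$$

We must prove that $\mathbb E|A-A'|^2\le CK\theta^2$.

Put $\lambda_0=1$ and $\lambda'_0=1/2$. For $j\ge1$, put $\lambda_j=\sqrt{2/\rho_j}$ and $\lambda'_j=1$. The key identity is

$$\lambda_j^2\,\mathbb E[\nu_{j,c}\mid\mathcal Y]=(\lambda'_j)^2\,\mathbb E[\nu'_{j,c}\mid\mathcal Y]=:v_{j,c}.\tag{18}$$

For $j\ge1$, the variable $\omega_i$ has interval $[0,1]$ and index $j$ with probability $\rho_j/2$. On that event, its vector $G_4$ has the same conditional law as $z_i$. This gives (18).

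For $j=0$, observe that with probability $1/4$ for each half of $[0,1]$, the interval $I$ is a copy of itself scaled into that half. Given $y(\omega_i)=y_i$, the pair $(\sqrt tG_1,G_2)$ describes a Brownian bridge from $0$ to $y_i$ at the endpoints of $I$. Such a bridge is obtained by drawing its midpoint, and then two rescaled bridges with increments $y_i^-$ and $y_i^+$. By the composition rule for $f^{w,\delta}$,

$$\mathbb P\big(I\ne[0,1],\ \hat V(g_i,\omega_i)\in\cdot\mid\mathcal Y\big)=\frac14\sum_{i'\in\{2i,2i+1\}}\mathbb P\big(\hat V(g'_{i'},\omega'_{i'})\in\cdot\mid\mathcal Y\big).$$

Summing over $i$ proves (18).

We compare both $A$ and $A'$ with

$$A^*=\sum_{j=0}^J\sum_{c\in\mathcal G}c\,\sqrt{v_{j,c}}\;Z_{j,c},$$

which the algorithm never needs to compute. The comparison uses three replacements.

*Coefficients by their classes.* Expand $\zeta$ by (6). Discard its terms with $j>J$, and discard the terms of $A$ that have no class. Replace each remaining $\psi_j$, or $V$ in the classes $(0,c)$, by the value $c$ of its class. This turns $A$ and $A'$ into

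$$A_1=\sum_{j,c}c\,\lambda_j\sqrt{\nu_{j,c}}\,Z_{j,c},\qquad A_1'=\sum_{j\ge1,\,c}c\,S_{j,c}+\frac12\sum_c c\sqrt{\nu'_{0,c}}\,Z_{0,c}.$$

Within each family, the errors are orthogonal. Indeed, at each stage they multiply signs or Gaussian variables that are conditionally independent and centered.

The function $g_i$ is independent of $y_i$, of $z_i$ and of $\omega_i$, and $g'_i$ is independent of $\omega'_i$. So Lemma A.2 applies. Together with (11), it bounds the mean square error by $Cn^{-1-\beta}$ for each $\psi_j$, and by $C\theta^2$ for each $V$. In $A$, the factor $\lambda_j^2$ cancels the probability $\rho_j/2$. Hence

$$\mathbb E|A-A_1|^2+\mathbb E|A'-A'_1|^2\le CK\big(Jn^{-1-\beta}+2^{-J/(2q)}+\theta^2\big)\le CK\theta^2.$$

*Sums of signs by Gaussian variables.* The differences $S_{j,c}-\sqrt{\nu'_{j,c}}\,Z_{j,c}$ are centered and independent given the earlier stages and the current classes. By (12), this replacement has mean square error at most $CJ\sum_c|c|^2$.

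*Class sizes by their means.* Given $\mathcal Y$, each size $\nu$ is a sum over $i<K$ of independent variables with values in $\{0,1,2\}$. If its conditional mean $\bar\nu$ is positive, then

$$\mathbb E\big[(\sqrt\nu-\sqrt{\bar\nu})^2\mid\mathcal Y\big]\le\operatorname{Var}(\nu\mid\mathcal Y)/\bar\nu\le2.$$

If $\bar\nu=0$, the left side vanishes. In each family, the classes $(j,\cdot)$ are formed without using $Z_{j,\cdot}$ or the rows of later stages. The errors are therefore orthogonal again. By (18), both sums become $A^*$, with mean square error at most $C\sum_{j\le J}\lambda_j^2\sum_c|c|^2$.

Finally, $J+\sum_{j\le J}\lambda_j^2\le Cn$. By (17), the last two replacements contribute at most $Cn^{2d+3}=CKn^{-2}\le CK\theta^2$. This proves Proposition 3.3.

**Step 4: Propagation.** The number $\Delta=K\tau\le1$ is a power of 2, so windows of length $\Delta$ tile $[0,1]$. Suppose the chains of levels $l$ and $l+1$ are at $u$ and $u'$ at the start of a window. Apply Proposition 3.3, with fresh randomness, to $f_u/(L^2(1+|u|))$. Run the two chains with the resulting driving variables and their own independent quadratures.

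Each chain keeps its exact law, and the total expected cost is at most $CN_l$.

Apply Lemma 3.2 to both chains, freezing the coefficients at $u$. The integrals cancel and the frozen sums are centered. Since $\Delta\le\eta_l$, the change $\mathcal R$ of the difference of the chains over the window satisfies, conditionally on the past,

$$|\mathbb E\,\mathcal R|\le C\Delta\,(|u-u'|+\Lambda\eta_l),\qquad \|\mathcal R\|_2\le C\sqrt\Delta\,(|u-u'|+\Lambda\eta_l),$$

with $\Lambda=1+|u|+|u'|$. Expanding the square gives

$$\mathbb E|u-u'+\mathcal R|^2\le(1+C\Delta)|u-u'|^2+C\Delta\Lambda^2\eta_l^2.$$

By (15) and Gronwall's lemma,

$$\|X^{l+1}-X^l\|_2\le C(1+|x|)\,\eta_l.\tag{19}$$

With (10), this is the first assertion.

By (13), one step of (9) from $u$ differs from an Euler step by a centered term of norm $C(1+|u|)\tau$ and a drift term of norm $C(1+|u|)\tau^{3/2}$. By Gronwall's lemma, $X^l$ is within $C(1+|x|)\sqrt\tau$ of the Euler scheme with the same increments. Hence $\mathcal W_2(X^l,Y_1)\to0$. Summing (19) over the levels $l,l+1,\dots$ and using (10), we get

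$$\mathcal W_2(X^l,Y_1)\le C(1+|x|)\,\eta_l\le C(1+|x|)\,2^{-\kappa l/2}N_l^{-1/2}.$$

Since $N_l\le C4^l$, the theorem follows. ∎

### 3.2 Proof of Theorem 2.3

Here $\tau=2^{-l_0}$.

**Step 1: Cost of the table.** There are $1/\tau$ dates, at most $C\tau^{-4d}$ grid points, and at most $C\tau^{-80q-37}$ cells, all of known probability. An entry costs $Cn\le C/\tau$. The exceptional cell can be sampled by rejection at expected cost $C\tau^{-4}$, which is negligible. The backward induction is linear in the size of the table. The total is at most $C2^{Ql_0}\le CN$.

**Step 2: Accuracy of the control variate.** Expectations now include the randomness of the table. The part $T_i$ is independent of $(X_i,\bar X_i,\omega_i)$.

Given $X_i=u$ and $\bar X_i=\bar u$, we thus have $\bar X_{i+1}=\bar\Pi(\tilde X)$, where $\tilde X$ is one step of (9) from $\bar u$. Its driving variable $\tilde\omega$ is drawn independently from the cell of $\omega_i$.

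The difference of the two terms $\hat M_\tau$ is centered. It is the sum of two quadrature errors and of

$$M_\tau(f_u,0,\omega_i)-M_\tau(f_u,0,\tilde\omega)\qquad\text{and}\qquad M_\tau(f_u-f_{\bar u},0,\tilde\omega).$$

By (14), Lemma A.3, Lemma 3.1 and $\tau\le\eta_{l_0}$, its norm is at most $C\sqrt\tau\,(|u-\bar u|+(1+|u|)\eta_{l_0})$. By Lemma A.3, the drift terms differ by at most $C\tau\,(|u-\bar u|+(1+|u|)\eta_{l_0})$ in $L_2$. With (15), we obtain

$$\mathbb E|X_{i+1}-\tilde X|^2\le(1+C\tau)\,\mathbb E|X_i-\bar X_i|^2+C(1+r)^2\tau\eta_{l_0}^2.$$

By (11) and the fourth moment in (15),

$$\|X_{i+1}-\bar X_{i+1}\|_2\le\|X_{i+1}-\tilde X\|_2+C(1+r)\tau^2.$$

The initial rounding error is also at most $C(1+r)\tau^2$. We square, using $(a+a')^2\le(1+\tau)a^2+(1+1/\tau)a'^2$, and apply Gronwall's lemma:

$$\|X^{l_0}-\bar X\|_2\le C(1+r)\,\eta_{l_0}.$$

**Step 3: Summation over the levels.** By Step 2, Theorem 2.2 and (10), every $H_l$ with $l\ge l_0$ has expected cost at most $CN_l$, and

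$$\mathbb E H_l^2\le C(1+r)^2\,2^{-\kappa l}/N_l.\tag{20}$$

In particular, $\sum_l\mathbb E|H_l|<\infty$. Given the table, the means telescope:

$$\mathbb E[H\mid\text{table}]=\lim_{l\to\infty}\mathbb E\,h(X^l)=m(x).$$

For $i\ge0$, the ratio $N_{l_0+i}/N_{l_0}$ lies between $2^{\alpha i}$ and $(1+i)2^{\alpha i}$. Therefore

$$\sum_lp_lN_l\le CN_{l_0},\qquad \mathbb E\operatorname{Var}(H\mid\text{table})\le\sum_l\frac{\mathbb EH_l^2}{p_l}\le C(1+r)^2\,\frac{2^{-\kappa l_0}}{N_{l_0}}.$$

The mean of $\lceil N/N_{l_0}\rceil$ copies has expected cost at most $CN$. Its mean square error is at most

$$C(1+r)^2\,2^{-\kappa l_0}/N\le C(1+r)^2N^{-1-\kappa/Q}.\qquad∎$$

### 3.3 Proof of Theorem 2.4

Say that a function $u$ *has exponent* $\gamma'>0$ if, for all $x$ and $N\ge1$, it can be estimated at $x$ with expected cost at most $CN$ and root mean square error at most $C(1+|x|)N^{-1/2-\gamma'}$.

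Suppose that $u$ is Lipschitz and has exponent $\gamma'\le\kappa/2$. We claim that $x\mapsto\mathbb E\,u(Y_1)$ has exponent $\gamma'/Q$, with an unbiased estimator.

Run the algorithm with $r=|x|$ and three changes:

- replace each $h(X^l)$ by a fresh estimate of $u(X^l)$ with budget $N_l$;
- at each grid point, replace $h$ by one stored estimate of $u$ with budget $N_{l_0}$, regarded as part of the table;
- replace $\kappa$ by $2\gamma'$ in the probabilities $p_l$.

The cost bounds are unchanged. Since $N_l\ge2^l$, the additional mean square error at level $l$ is at most $C(1+r)^22^{-2\gamma'l}/N_l$. So (20) holds with $2\gamma'$ in place of $\kappa$. The estimate of $u(X^l)$ has the same law in $H_l$ and in $H_{l+1}$, and its mean tends to $\mathbb E\,u(Y_1)$. Step 3 above now proves the claim. By rescaling time, the claim holds for any horizon at most 1.

Let $P_t$ be the semigroup of $Y$. Dynamic programming gives

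$$u_p=h_p,\qquad u_i=\max(h_i,P_{t_{i+1}-t_i}u_{i+1}),\qquad v=P_{t_1}u_1.$$

These functions are Lipschitz, because $Y_t$ is Lipschitz in $L_2$ as a function of its starting point. Taking a maximum with $h_i$ does not increase an error. Theorem 2.3 handles the innermost expectation, and the claim handles the other $p-1$. ∎

## 4 Two examples

### 4.1 The Euler scheme has to be replaced

Take $d=2$, $q=1$ and $|x|=1$. Let $dY_t=-\frac12Y_t\,dt+Y_t^\perp dW_t$, where $\perp$ denotes rotation by a right angle. Then $|Y_t|=1$, so $m(x)=0$ for $h(y)=\big||y|-1\big|$.

The terminal value $X$ of the Euler scheme satisfies

$$|X|^2=\prod_i\big(1+(\Delta W_i)^2-\tau+\tau^2/4\big).$$

By the central limit theorem, $\tau^{-1/2}(|X|^2-1)$ converges in law to a centered Gaussian variable of variance 2. By Fatou's lemma, the bias is at least a constant times $\sqrt\tau$ for small $\tau$. A single Euler path with bias $\varepsilon$ thus costs of order $\varepsilon^{-2}$, and no centered control variate changes this bias.

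### 4.2 The gain has to depend on the dimension

Take $dY^1=dW^1$ and $dY^i=Y^{i-1}dt$ for $2\le i\le d$. Then $Y_1$ has a positive Gaussian density $\varphi$. If $u$ is 1-Lipschitz and supported in the unit cube, a fixed multiple of $u/\varphi$ satisfies (H). For this $h$, computing $m(x)$ amounts to integrating $u$.

By Bakhvalov's lower bound (see [18, Section 2.2]), any randomized method that uses $N$ evaluations on average has worst-case error at least $cN^{-1/2-1/d}$ on this class. Let $\gamma^*$ be the supremum of the exponents for which the error bound of Theorem 2.3 can be achieved. Then

$$\frac1{6(2q+1)(4d+12)(4d+80q+40)}\le\gamma^*\le\frac1d.$$

## 5 Conclusion and perspectives

In fixed dimension, Lipschitz continuity alone is enough to compute the regression function of a diffusion at a point faster than the Monte Carlo rate, and without bias. Explicit regression functions are used twice: within a time step they raise the order of the scheme, and over the whole horizon they provide the control variate.

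This is a complexity result. The exponent has not been optimized, the constants grow quickly with the dimension, and we claim no practical gain for the present parameters. Two questions remain open. The first is whether $\gamma^*=1/d$. The second is whether Theorem 2.2 can hold with an exponent independent of the dimensions, which Section 4.2 does not exclude.

## A Appendix

Call a function $\Xi$ *tame* if $|\Xi(0)|\le C$ and

$$|\Xi(u)-\Xi(u')|\le C(1+|u|+|u'|)^2\,|u-u'|.$$

If $[g]\le1$ and $g(0)=0$, the integrand in (2) is a tame function of $(y,G_0,G)$. The integrand obtained by inserting (2) in (5) is a tame function of $(y,z,G_0,G)$. Hence $\mu(g,\cdot)$ and $\zeta(g,\cdot,\cdot)$ are tame. All the constants are uniform in $g$.

**Lemma A.1.** *Let $G$ be a standard Gaussian vector of fixed dimension. Form $\tilde G$ by keeping some coordinates and resampling each of the others within its interval, in a partition of $\mathbb R$ into at least $k$ intervals of equal Gaussian mass. If $\Xi$ is tame, then*

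$$\mathbb E|\Xi(G)-\Xi(\tilde G)|^p\le Ck^{-1/2},\qquad p\in\{2,4\}.$$

*Proof.* Consider one coordinate with $k'\ge2$ intervals. The finite endpoints are at most $\sqrt{2\log k'}$ in absolute value. So the bounded intervals contribute at most $2\sqrt{2\log k'}/k'$ to the mean displacement. By Hölder's inequality, the two unbounded intervals contribute at most $C(k')^{-3/4}$. Thus $\mathbb E|G-\tilde G|\le Ck^{-3/4}$, a bound that is trivial for $k=1$.

Put $P=(1+|G|+|\tilde G|)^{3p-1}$. Then $|\Xi(G)-\Xi(\tilde G)|^p\le CP|G-\tilde G|$, and

$$\mathbb E\big[P|G-\tilde G|\big]\le\big(\mathbb E|G-\tilde G|\big)^{2/3}\big(\mathbb E[P^3|G-\tilde G|]\big)^{1/3}\le Ck^{-1/2}.\qquad∎$$

**Lemma A.2.** *Let $[g]\le1$ and $g(0)=0$. Let $y,z$ be independent standard Gaussian vectors and $\omega$ a driving variable. Then, uniformly in $j$ and in the level,*

1. $\mathbb E|\psi_j|^p\le C2^{-j/(2q)}$ *for* $p\in\{2,4\}$;
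2. $\mathbb E|\hat\mu-\mu|^2+\mathbb E|\hat\psi_j-\psi_j|^2\le Cn^{-1-\beta}$;
3. $\mathbb E|\hat V-V|^2\le C\theta^2$;
4. *the fourth moments of $\mu,\hat\mu,V,\hat V$ are at most $C$.*

*Proof.* 1. We have $\psi_j=\mathbb E\big[s_j(\zeta-\mathbb E[\zeta\mid\mathcal D_{j-1}])\mid\mathcal D_{j-1}\big]$. The $\sigma$-field $\mathcal D_{j-1}$ cuts each coordinate of $z$ into at least $2^{\lfloor(j-1)/q\rfloor}$ intervals. Jensen's inequality and Lemma A.1 give the bound.

2. The estimators are conditionally unbiased. Their variance is $1/n$ times the average variance of the integrand within a box. The sign $s_j$ is constant on each box, because $k\ge2$ is a power of 2. After averaging over $y$ and the atom, Lemma A.1 bounds the variance by $Cn^{-1}k^{-1/2}=Cn^{-1-\beta}$.

3. Given $(I,j,G_1)$, the vectors $G_2$ and $G_4$ are independent and standard. By 1 and 2,

$$\mathbb E|\hat V-V|^2\le CJn^{-1-\beta}+C\sum_{j>J}2^{-j/(2q)}\le C\theta^2.$$

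4. For $\mu$ and $\hat\mu$, use tameness and convexity. By 1,

$$\mathbb E|V|^4\le C\sum_j\rho_j^{-1}2^{-j/(2q)}\le C.$$

The error $\hat\psi_j-\psi_j$ is a mean of $n$ conditionally independent centered terms, whose fourth moments are bounded on average. Hence $\mathbb E|\hat\psi_j-\psi_j|^4\le Cn^{-2}$, and

$$\mathbb E|\hat V|^4\le C+Cn^{-2}\sum_{j\le J}\rho_j^{-1}\le C.\qquad∎$$

**Lemma A.3.** *Let $\tau=2^{-l_0}$. Let $\omega$ be a driving variable, and let $\tilde\omega$ be drawn independently from its cell. If $[g]\le1$ and $g(0)=0$, each of the four functions $\Phi=y,\ D,\ \mu(g,y),\ V(g,\cdot)\xi$ satisfies*

$$\mathbb E|\Phi(\omega)-\Phi(\tilde\omega)|^2\le C\tau^2.$$

*Proof.* The exceptional cell has probability at most $2\tau^4$. Each $\Phi$ has a bounded fourth moment, so this cell contributes at most $C\tau^2$.

Now fix a non-exceptional pair $(I,j)$. Lemma A.1 with $k=\tau^{-16}$ gives the bound $C\tau^8$ for $y$, for $\mu(g,y)$, for $\xi$ and for each $G_i$. It also holds for $D$, since $|\sqrt U-\sqrt{\tilde U}|^2\le\tau^{16}$. The pair $(\xi,\tilde\xi)$ is independent of the other coordinates, so it remains to treat $V$.

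Put $g_1=g^{\sqrt tG_1,\delta}$ and $g_2=g^{\sqrt t\tilde G_1,\delta}$. Since $\delta\ge\tau^4$,

$$\sup|g_1-g_2|\le2\tau^{-2}|G_1-\tilde G_1|.$$

Since $j\le16ql_0$, the vectors $G_4$ and $\tilde G_4$ lie in the same atom of $\mathcal D_{j-1}$. By Jensen's inequality, the mean square difference of the two values of $\psi_j$ is at most

$$2\,\mathbb E|\zeta(g_1-g_2,G_2,G_4)|^2+2\,\mathbb E|\zeta(g_2,G_2,G_4)-\zeta(g_2,\tilde G_2,G_4)|^2.$$

Given $g_1$ and $g_2$, the variable in the first term has the law of a martingale increment of $\int_0^1(g_1-g_2)(B_s)\,dB_s$. That term is therefore at most $2\,\mathbb E\sup|g_1-g_2|^2\le C\tau^4$. The second term is at most $C\tau^8$, by Lemma A.1.

Multiplying by $2/\rho_j$ and averaging over $j\le16ql_0$ gives $Cl_0\tau^4\le C\tau^2$. ∎
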